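# A short proof of the tight bound on the Newton decrement in dimension one

Claude

*Autonomous unpublished manuscript*

## Motivation

Let $f$ be a function on an open interval $D\subset\mathbb R$ with $f''>0$. The progress of the Newton iteration

$$x_{k+1}=x_k-\frac{f'(x_k)}{f''(x_k)} \tag{1}$$

is measured by the *Newton decrement* $\rho_k=|f'(x_k)|/\sqrt{f''(x_k)}$. Suppose that $f$ is self-concordant, $\rho_k<1$, and $x_{k+1}\in D$. The classical estimate, valid in every dimension, is $\rho_{k+1}\le\rho_k^2/(1-\rho_k)^2$ [4]. The main result of the note [3], its Lemma 0.4, is that in dimension one the best possible estimate is

$$\rho_{k+1}\le 4-\rho_k^2-4\sqrt{1-\rho_k^2}. \tag{2}$$

We know of three proofs of (2), and each of them solves a worst-case optimization problem. In [3] the Pontryagin maximum principle leads to two families of controls with one switch. These are integrated, and the result is maximized over the family and the switching time. Hildebrand [2, Section 2] solves the control problem by a Bellman function with three branches, which also covers damped steps. Closest to the present work is the proof of Rubbens, Bousselmi, Hendrickx and Glineur [5, Section 5.4.1]. They derive interpolation conditions by integrating the upper and lower envelopes of all Hessians with given end values. This leaves a finite-dimensional maximization over the data at the new iterate.

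We address the following question.

*Can (2) be proved directly, without searching for the worst function?*

Our starting point is that (2) is equivalent to

$$\sqrt{1-\rho_k^2}+\sqrt{1+\rho_{k+1}}\le 2. \tag{3}$$

In this form it follows from the sign of one derivative and the Cauchy–Schwarz inequality in $\mathbb R^2$. The argument uses no control theory, envelopes, switching point or maximization over a parameter. Steps which overshoot the minimizer and steps which fall short of it are covered by the same computation.

The next section contains this proof. We then check that the bound is tight and, for strongly self-concordant functions, recover the convergence region found in [3].

## Upper bound on the decrement

Put $w=(f'')^{-1/2}$. If $f$ is of class $C^3$, then $w'=-\frac12f'''(f'')^{-3/2}$. The self-concordance condition $|f'''|\le2(f'')^{3/2}$ therefore says that $|w'|\le1$. This reformulation is standard, see [1, Section 9.6]. It is all we use, so we work in a slightly larger class.

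**Definition 0.1.** A $C^2$ function $f$ on an open interval $D$ is *weakly self-concordant* if $f''>0$ and $w=(f'')^{-1/2}$ is 1-Lipschitz.

The $C^3$ members of this class are exactly the self-concordant functions with $f''>0$. For the other members, $w'$ and $\Phi'$ below are derivatives of Lipschitz functions and are understood almost everywhere. The class, the iteration (1) and the decrement are invariant under affine changes of $x$.

**Lemma 0.2.** *Let $f$ be weakly self-concordant on $D$, let $x_k,x_{k+1}\in D$, and let $\rho_k<1$. Then (3), and hence (2), holds.*

*Proof.* Choose the origin, scale and orientation of the $x$-axis such that $x_k=0$, $w(0)=1$ and $f'(x_{k+1})\ge0$. Write $t=x_{k+1}$ and $b=w(t)$. Then

$$f'(0)=-t,\qquad |t|=\rho_k<1,\qquad f'(t)=\frac{\rho_{k+1}}{b}.$$

On the segment between $0$ and $t$ consider

$$\Phi=f'+\frac1w-\frac4{1-x+w},\qquad \Phi'=(1-w')\left(\frac1{w^2}-\frac4{(1-x+w)^2}\right). \tag{4}$$

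The first factor of $\Phi'$ is nonnegative. The second has the sign of $1-x-w$, which is non-increasing and vanishes at $0$. Hence $x\Phi'(x)\le0$, and so $\Phi(t)\le\Phi(0)=-1-t$. Rearranging this inequality and applying Cauchy–Schwarz, we get

$$4\ \ge\ \left((1+t)+\frac{1+\rho_{k+1}}b\right)\Big((1-t)+b\Big)\ \ge\ \left(\sqrt{1-t^2}+\sqrt{1+\rho_{k+1}}\right)^2. \qquad\square$$

The function $\Phi$ comes from the identity $(f'+1/w)'=(1-w')/w^2$. If $w$ in the denominator is replaced by the mean of $w$ and its one-sided bound $1-x$, the right-hand side becomes an exact derivative. The inequality $\Phi(t)\le\Phi(0)$ itself is not new: it is the two-point condition obtained by integrating envelopes as in [5]. Our contribution is its derivation from (4), for both signs of $t$ at once, and the passage to (3).

## Tightness of the bound

By (4), nothing is lost in $\Phi(t)\le\Phi(0)$ if $w$ first follows the line $1-x$ and then has slope $1$. This gives the extremal function found in [3], which we verify directly.

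**Lemma 0.3.** *Let $0<\rho<1$. There is a weakly self-concordant function on $\mathbb R$, analytic except at one point, for which $\rho_k=\rho$ and equality holds in (2). Moreover, the right-hand side of (2) is the supremum of $\rho_{k+1}$ over analytic self-concordant functions on $\mathbb R$ with $\rho_k=\rho$.*

*Proof.* Put

$$c=\sqrt{1-\rho^2},\qquad m=\frac{c}{1+\rho}=\frac{1-\rho}{c},\qquad z=1-m\in(0,\rho).$$

Define $f$, up to a constant, by $w(x)=m+|x-z|$ and $f'(0)=-\rho$. Since $w(0)=1$, the point $x_k=0$ has decrement $\rho$, and $x_{k+1}=\rho$. We have $b=w(\rho)=m(2-c)$ and

$$f'(\rho)=-\rho+\int_0^\rho\frac{dx}{w^2}=-\rho+\left(\frac1m-1\right)+\left(\frac1m-\frac1b\right)=\frac{2-c}m-\frac1b.$$

Thus $\rho_{k+1}=b|f'(\rho)|=(2-c)^2-1$, which is equality in (3).

For the second claim, keep $f'(0)=-\rho$ and replace $w$ by the analytic function

$$w_\varepsilon(x)=1+\sqrt{(x-z)^2+\varepsilon^2}-\sqrt{z^2+\varepsilon^2},\qquad\varepsilon>0.$$

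It satisfies $w_\varepsilon(0)=1$, $|w_\varepsilon'|<1$ and $w_\varepsilon\ge m$, and it tends to $w$ uniformly as $\varepsilon\to0$. Hence $\rho_k$ and $x_{k+1}$ are unchanged, while $\rho_{k+1}\to(2-c)^2-1$. $\square$

The third derivative of the extremal function jumps at $z$, here as in [3]. The statement in [3] that the bound is achieved must be read in this sense, because no $C^3$ function achieves it when $0<\rho_k<1$.

Indeed, equality forces $\Phi'=0$ between $0$ and $t$. If $w'$ is continuous, the set where $w'\ne1$ is open, and on it (4) gives $w=1-x$ and so $w'=-1$. By continuity, $w'$ is then constantly $1$ or constantly $-1$ on the segment. Thus $w=1\pm x$ and $f'(t)=\mp t^2/(1\pm t)$. This gives $\rho_{k+1}=\rho_k^2$, for which (3) is strict.

## Quadratic convergence region

A self-concordant function is *strongly* self-concordant if it tends to $+\infty$ at every finite end-point of $D$. For such functions the iterates cannot leave $D$ while the decrement is below $1$. We obtain [3, Corollary 0.5] in the following form.

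**Corollary 0.4.** *Let $f$ be strongly self-concordant on an open interval $D$, with $f''>0$. Let $\zeta\approx0.7282$ be the real root of $\zeta^3+2\zeta^2+9\zeta-8$. If $\rho_0<\zeta$, then the iterates (1) stay in $D$, converge to the minimizer of $f$, and satisfy $\rho_k\le\zeta(\rho_0/\zeta)^{2^k}$.*

*Proof.* Every $x\in D$ has distance at least $w(x)$ from $\partial D$. Otherwise $w$ would be bounded away from zero between $x$ and a finite end-point, and $f''$ and $f$ would be bounded there. Since $|x_{k+1}-x_k|=\rho_kw(x_k)$, the condition $\rho_k<1$ implies $x_{k+1}\in D$.

Denote the right-hand side of (2) by $\varphi(\rho_k)$. From

$$(4-\zeta-\zeta^2)^2-16(1-\zeta^2)=\zeta(\zeta^3+2\zeta^2+9\zeta-8)=0$$

we get $\varphi(\zeta)=\zeta$. The ratio $\varphi(\rho)/\rho^2=4/(1+\sqrt{1-\rho^2})-1$ is increasing, so $\varphi(\rho)\le\rho^2/\zeta$ on $[0,\zeta]$. The bound on $\rho_k$ now follows from Lemma 0.2 by induction.

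In particular, $\sum_k\rho_k<\infty$. Since $|w(x_{k+1})/w(x_k)-1|\le\rho_k<1$, the numbers $w(x_k)$ have a finite positive limit. The step lengths $\rho_kw(x_k)$ are therefore summable, and the iterates stay away from $\partial D$. Hence they converge to a point $x^*\in D$, and $|f'(x^*)|=\lim_k\rho_k/w(x_k)=0$. $\square$

All of the above concerns dimension one. In higher dimension the exact bound is described in [2] through a boundary value problem for a Hamiltonian system, which is solved numerically. This suggests the following question.

**Problem 0.1.** *Is there an analogue of the function (4) which yields a nearly tight closed-form bound on $\rho_{k+1}$ in arbitrary dimension?*
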